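# A Tight Formulation of Almost Optimal Worst-Case Size for the Single-Unit Commitment Problem with Commensurable Ramp Limits and Nonconvex Piecewise Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gentile, Morales-España and Ramos described with $O(T)$ inequalities the convex hull of a thermal unit over $T$ periods, under generation limits, start-up and shut-down capabilities, and minimum up and down times. This paper adds ramp limits on the output above the minimum, together with a continuous piecewise linear cost in each period, convex or not. For a fixed number of cost segments and a fixed rational ratio of the two ramp limits, the convex hull has an extended formulation of size $O(T\min\{TU,K\}K^{\varepsilon})$ for every $\varepsilon>0$. Here $TU$ is the minimum up time, and $K\le T$ measures the time needed to ramp across the output range. Conversely, for every sufficiently large $TU\le T/2$, some unit with equal ramp limits and a concave two-segment cost requires $\Omega(T\cdot TU^{1-\varepsilon})$ inequalities. For equal ramp limits and a fixed number, at least two, of possibly nonconvex cost segments, the worst-case size is therefore $T^{2+o(1)}$.

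*Keywords:* Unit Commitment (UC), Convex hull description, Ramping, Extended formulation, Extension complexity.

## 1. Introduction

The strength of a Unit Commitment (UC) model depends on how well it describes the convex hull of each generating unit. Rajan and Takriti [15] found this hull for the minimum up and down times. Gentile, Morales-España and Ramos [6, Theorem 5] added generation limits and start-up and shut-down capabilities while keeping the size linear in the number $T$ of periods. They named ramping as the next step.

With ramping, descriptions in the original variables have been given for two periods [2, 4, 18]. They have also been given for one-sided ramping and for output ranges equal to one or two ramps [14]. The exact formulations for general ramps and convex costs [5, 12, 1] have size $O(T^3)$. For piecewise linear costs and equal ramp limits, Guan, Pan and Zhou [8] use a dynamic program over periods, candidate outputs and elapsed up or down times. Its size is linear in $T$ for a fixed unit. It becomes cubic when the minimum up time $TU$ and the ramping time $K$ are of order $T$, as happens when the time grid is refined.

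The main contribution of this paper is a pair of almost matching bounds for the model of [6] extended by ramping and piecewise linear costs. The ramp constraints are those of [6, Appendix B], without reserves.

- **Upper bound (Theorem 7).** Fix the number of cost segments and a rational ratio of the ramp limits. Then the convex hull has a formulation of size $O(T\min\{TU,K\}K^\varepsilon)$, whether or not the costs are convex. This is $O(T)$ without ramping, $O(T^{1+\varepsilon})$ for bounded $TU$, and always $O(T^{2+\varepsilon})$.
- **Lower bound (Theorem 10).** For large $TU\le T/2$ and $K\ge TU$, a unit with time-invariant data and a concave two-segment cost can require $\Omega(T\cdot TU^{1-\varepsilon})$ inequalities.

Thus the minimum up time, which does not affect the number of inequalities in [6], multiplies that number once ramping and a nonconvex cost are both present. No optimality is claimed for convex costs or for $TU>K$. The cubic formulations also cover data not treated here, such as arbitrary ramp ratios.

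Several ingredients come from earlier work. The packing of online intervals is from [12], the finite set of candidate outputs from [8], and the use of sorting networks from Goemans [7]. Letting distant blocks share one subsystem follows an idea of Shitov [17] and of Kwan, Sauermann and Zhao [13], combined here with the set systems of Kautz and Singleton [10]. The lower bound embeds in the UC hull a matrix of the type used in [13], whose analysis is due to Sgall [16].

Section 2 fixes the notation and Section 3 states the model. Section 4 constructs the formulation and Section 5 proves the lower bound. Section 6 concludes. Two auxiliary lemmas are proved in the appendices.

## 2. Notation

Periods are indexed by $t=1,\dots,T$, and $x^+=\max\{x,0\}$. A *formulation* of a set is a linear system whose solution set projects onto it. Its *size* is the total number of variables, constraints and nonzero coefficients. The lower bound counts inequalities only.

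### 2.1. Unit's Technical Parameters

- $\overline P,\underline P$: maximum and minimum output, with range $C=\overline P-\underline P>0$.
- $SU,SD\in[\underline P,\overline P]$: start-up and shut-down capabilities.
- $TU,TD\ge1$: minimum up and down times.
- $RU,RD>0$: ramp limits. The number $RU/(RU+RD)$ is rational, with denominator $q$.
- $K=\min\{T,\lceil C/(RU+RD)\rceil\}$: ramping time.
- $0=B_0<\dots<B_k=C$: cost breakpoints, common to all periods.
- $f_t$: cost of the output above the minimum in period $t$. It is continuous on $[0,C]$, affine on each segment $[B_{j-1},B_j]$, and $f_t(0)=0$.

### 2.2. Decision Variables

- $u_t,v_t,w_t$: binary commitment, start-up and shut-down variables, with $v_t=w_t=0$ for $t\notin[2,T]$.
- $p_t$: output above $\underline P$.
- $c_t$: production cost in period $t$.

## 3. Modeling the Unit's Operation

The constraints below hold for $t=1,\dots,T$, except that (1) and (6) start at $t=2$:

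$$u_t-u_{t-1}=v_t-w_t \tag{1}$$

$$\sum_{j=t-TU+1}^{t}v_j\le u_t \tag{2}$$

$$\sum_{j=t-TD+1}^{t}w_j\le 1-u_t \tag{3}$$

$$0\le p_t\le Cu_t-(\overline P-SU)v_t \tag{4}$$

$$p_t\le Cu_t-(\overline P-SD)w_{t+1} \tag{5}$$

$$-RD\le p_t-p_{t-1}\le RU \tag{6}$$

$$c_t\ge f_t(p_t). \tag{7}$$

With binary $u,v,w$, constraints (1)-(5) define the set studied in [6]. Taking $RU=RD=C$ makes (6) redundant and gives $K=1$.

Since (6) also applies when the unit starts or stops, the effective capabilities above the minimum are

$$\sigma=\min\{SU-\underline P,RU\},\qquad \sigma'=\min\{SD-\underline P,RD\}.$$

A *run* is an interval $[a,b]$ of periods with outputs $p_a,\dots,p_b\in[0,C]$ that respect the ramp limits, with $p_a\le\sigma$ if $a>1$ and $p_b\le\sigma'$ if $b<T$. It is *admissible* if $a=1$, or $b=T$, or $b-a+1\ge TU$. Its *vector* is the point $(u,v,w,p,c)$ that is online exactly on $[a,b]$, has these outputs, and has $c_t=f_t(p_t)$ for all $t$.

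## 4. Strength and Size of the Proposed Formulation

In this section power is scaled so that $RU+RD=1$. Both ramp limits are then multiples of $1/q$, and the output changes by at most 1 per period. Implied constants depend only on $k$, $q$ and $\varepsilon$.

**Definition 1.** Let $\overline H_T$ be the convex hull of the solutions of (1)-(7) with $u,v,w$ binary. Let $\overline R_T$ be the convex cone generated by the vectors of the admissible runs. The *critical values* and the *grid* are

$$\mathcal A=\{B_0,\dots,B_k,\sigma,\sigma'\},\qquad \Gamma=(\mathcal A+\tfrac1q\mathbb Z)\cap[0,C].$$

Write $\operatorname{dist}(x)$ for the distance from $x$ to $\mathcal A$. A run is *basic* if all its outputs lie in $\Gamma$ and have $\operatorname{dist}\le K$.

**Proposition 2.** *$\overline H_T$ consists of the points of $\overline R_T$ that satisfy (3), and of the points obtained from them by increasing $c$.*

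*Proof.* A feasible schedule with $c_t=f_t(p_t)$ is the sum of the vectors of its runs, which gives one inclusion.

Conversely, take finitely many admissible runs with weights $\lambda\ge0$. Associate with a run on $[a,b]$ the interval $[a,\min\{b+TD,T\}]$. Constraint (3) says that the intervals containing any given period have total weight at most 1. Interval matrices are totally unimodular, so $\lambda$ is a convex combination of incidence vectors of families with pairwise disjoint intervals. Each such family is a feasible schedule. □

**Proposition 3.** *The admissible basic runs generate $\overline R_T$.*

*Proof.* Fix $[a,b]$ and one cost segment for each period. The corresponding outputs form a polytope, on which the vector of the run is an affine function. At a vertex, every maximal group of periods linked by tight ramp constraints contains an output in $\mathcal A$. Otherwise the group could be shifted in both directions. Hence all outputs lie in $\Gamma$, within distance $\min\{T,C\}\le K$ of $\mathcal A$. □

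The next lemma describes a coupling of two distributions on $n$ points without using $n^2$ variables. It is proved in Appendix A.

**Lemma 4.** *There is a cone $G_n$ of nonnegative triples $(\mu,\nu,\rho)$, indexed by $\alpha,\beta\in\{0,\dots,n-1\}$ and $\delta\in\{1-n,\dots,n-1\}$, that has a formulation of size $O(n^{1+\varepsilon})$ and the following properties.*

1. *For all nonnegative weights $\pi_{\alpha\beta}$, the marginals of $\alpha$, $\beta$ and $\beta-\alpha$ form a triple in $G_n$.*
2. *For every triple in $G_n$ there are nonnegative weights $\pi$ with marginals $\mu,\nu$ such that*

$$\sum_{\alpha,\beta}\pi_{\alpha\beta}\,\psi(\beta-\alpha)\le\sum_\delta\rho_\delta\,\psi(\delta)\quad\text{for every convex }\psi. \tag{8}$$

It allows a unit far from the critical values to cross many periods at once. Below, $e_x$ is the unit vector indexed by the level $x$.

**Lemma 5.** *Let $\ell\ge1$ be an integer. Let $X\subseteq\Gamma$ have diameter at most $\ell$, with $\operatorname{dist}(x)>\ell$ for all $x\in X$. Consider all sequences $p_s,\dots,p_{s+\ell}$ that respect the ramp limits and have $p_s\in X$ and $p_{s+\ell}\in\Gamma$. The cone generated by*

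$$\bigl(e_{p_s},\ e_{p_{s+\ell}},\ (p_t,f_t(p_t))_{s<t\le s+\ell}\bigr)$$

*has a formulation of size $O(\ell^{1+\varepsilon})$.*

*Proof.* All these sequences stay inside one cost segment. The cost coordinates are therefore linear in the other coordinates.

The grid meets $O(1)$ residue classes modulo 1. The cone is the sum of the cones obtained by fixing the classes of $p_s$ and $p_{s+\ell}$, so fix both. For suitable constants $x_0$ and $\theta\in[0,1)$,

$$p_s=x_0+\alpha,\qquad p_{s+\ell}=x_0-\ell\,RD+\theta+\beta,\qquad \alpha,\beta\in\{0,\dots,2\ell\}.$$

Put $z_j=p_{s+j}-p_{s+j-1}+RD$. The sequences with given $\alpha,\beta$ correspond to $z\in Z(\beta-\alpha+\theta)$, where

$$Z(\zeta)=\Bigl\{z\in[0,1]^\ell:\sum_jz_j=\zeta\Bigr\}.$$

For $0\le\zeta\le\ell$, the vertices of $Z(\zeta)$ are the permutations of the nonincreasing vector $g(\zeta)$ given by $g_j(\zeta)=\min\{1,(\zeta-j+1)^+\}$.

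Impose $(\mu,\nu,\rho)\in G_{2\ell+1}$. Set $\mu_\alpha=0$ unless $x_0+\alpha\in X$, and $\rho_\delta=0$ unless $0\le\delta+\theta\le\ell$. Finally, impose

$$z\in\operatorname{conv}\Bigl\{\text{permutations of }\sum_\delta\rho_\delta\,g(\delta+\theta)\Bigr\}. \tag{9}$$

As in [7], condition (9) is a linear system of size $O(\ell\log^2(2\ell))$. Take Batcher's sorting network [11], with input $z$ and output $\sum_\delta\rho_\delta g(\delta+\theta)$. For each comparator with inputs $x,y$ and outputs $x',y'$, write $x+y=x'+y'$, $x'\ge x$ and $x'\ge y$. These constraints make the input pair a convex combination of the output pair and its swap. Every permutation of the sorted output is a feasible input.

Every generator of the cone satisfies this system. Conversely, take a solution and the weights $\pi$ of Lemma 4. Applying (8) to the distance of $\delta+\theta$ from $[0,\ell]$ shows that $Z(\beta-\alpha+\theta)$ is nonempty whenever $\pi_{\alpha\beta}>0$.

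For $\gamma\in\mathbb R^\ell$, the function $h(\zeta)=\max\{\gamma\cdot z':z'\in Z(\zeta)\}$ is concave and piecewise linear on $[0,\ell]$. By (9) and (8),

$$\gamma\cdot z\le\sum_\delta\rho_\delta h(\delta+\theta)\le\sum_{\alpha,\beta}\pi_{\alpha\beta}h(\beta-\alpha+\theta).$$

As $\gamma$ is arbitrary, $z$ lies in the Minkowski sum $\sum\pi_{\alpha\beta}Z(\beta-\alpha+\theta)$. The outputs are linear in $(\mu,z)$, so the solution is a nonnegative combination of generators. □

**Lemma 6.** *Let $I$ be an interval of periods, and let $\Sigma\subseteq I$ contain $I\cap\{1,T\}$. There is an acyclic network with a source, a sink and nodes $(t,x)\in I\times\Gamma$ such that:*

1. *every source-sink path is a run in $I$, with a node at each period of $\Sigma$ that it contains;*
2. *every basic run in $I$ is such a path;*
3. *the cone generated by the vectors of the paths has a flow formulation of size $O((|I|+|\Sigma|K)K^\varepsilon)$.*

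*Proof.* A *window* is an interval $[s,s+\ell]$, where $\ell$ is a power of two that divides $s$. Use the windows inside $I$ that have $\ell\le K$ and no period of $\Sigma$ in their interior. Call a window *special* if $s$ is within $2\ell$ of a period of $\Sigma$.

The *entry levels* of a window are the grid points with $\operatorname{dist}\le K$ if it is special, and with $\operatorname{dist}\le3\ell$ otherwise. For $\ell>1$, keep only those with $\operatorname{dist}>\ell$.

Each ramp-feasible sequence on the window that goes from an entry level to a grid level is an arc from $(s,p_s)$ to $(s+\ell,p_{s+\ell})$. It accounts for periods $s+1,\dots,s+\ell$. A source arc enters each $(a,x)$ that can begin a basic run, and accounts for period $a$. A sink arc leaves each $(b,x)$ that can end one, and accounts for $w_{b+1}$. Property 1 is immediate.

For property 2, take a basic run on $[a,b]$. Call a window *safe* if it lies in $[a,b]$, has no period of $\Sigma$ in its interior, and has $\ell=1$ or $\operatorname{dist}(p_s)>\ell$. The maximal safe windows tile $[a,b]$ and have length at most $K$.

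It suffices to show that $\operatorname{dist}(p_s)\le3\ell$ on a maximal safe window that is not special. Its parent window, of length $2\ell$, is not safe and does not meet $\Sigma$. There are two cases.

- The parent lies in $[a,b]$. Then its first output has $\operatorname{dist}\le2\ell$, so $\operatorname{dist}(p_s)\le3\ell$.
- The parent extends beyond $a$ or $b$. That endpoint is not in $\Sigma$, so its output is at most $\max\{\sigma,\sigma'\}\le1$. Hence $\operatorname{dist}(p_s)\le p_s\le1+2\ell\le3\ell$.

For property 3, use explicit flow variables for the source arcs, the sink arcs and the windows of length 1. For each longer window, split the entry levels into sets of diameter at most $\ell$ and apply Lemma 5 to each set. Impose flow conservation at the nodes. By Lemma 5, every solution is a flow on finitely many actual arcs, so it decomposes into paths.

For each length $\ell$ there are at most $|I|/\ell$ windows that are not special, each needing $O(1)$ sets. There are $O(|\Sigma|)$ special ones, each needing $O(K/\ell)$ sets. This length therefore contributes $O((|I|+|\Sigma|K)\ell^\varepsilon)$. Summing over the powers of two up to $K$ gives the bound. □

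**Theorem 7.** *For fixed $k$, $q$ and $\varepsilon>0$, the convex hull $\overline H_T$ has a formulation of size*

$$O\bigl(T\min\{TU,K\}\,K^\varepsilon\bigr).$$

*Proof.* With cumulative sums of $w$, the constraints (3) have size $O(T)$. By Propositions 2 and 3, it suffices to cover the admissible basic runs by subcones of $\overline R_T$ of the stated total size and to take their sum. Call the multiples of $TU$ in $[1,T]$ *cuts*.

**Claim 1.** The basic runs with $a=1$, with $b=T$, or with at least two cuts are covered with size $O(TK^\varepsilon)$.

*Proof of Claim 1.* Use Lemma 6 with $I=[1,T]$ and $\Sigma=\{1,T\}$. For the first class, keep only the source arcs at period 1. For the second, keep only the sink arcs at period $T$.

For the third, take three copies of the nodes, labelled by the number of cuts met so far, truncated at 2. All arcs of one window change the label in the same way, so each system from Lemma 5 is needed three times. Allow sink arcs only from label 2. In all three cases every path is admissible. **End of Claim 1.**

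An admissible run not covered by Claim 1 lasts at least $TU$ periods, so it contains exactly one cut $m$. It lies in $I_m=[m-TU+1,m+TU-1]\cap[2,T-1]$.

**Claim 2.** For each cut $m$, these basic runs are covered with size $O(TU^2K^\varepsilon)$.

*Proof of Claim 2.* For each $a\in I_m$ with $a\le m$, use Lemma 6 on $I_m$ with $\Sigma=\emptyset$. Keep the source arcs at $a$ and the sink arcs at periods $b\ge a+TU-1$. **End of Claim 2.**

**Claim 3.** If $K<TU$, they are also covered with size $O(TU\cdot K^{1+\varepsilon})$.

*Proof of Claim 3.* There are $O(K)$ grid levels $x$ with $\operatorname{dist}(x)\le K$. For each, use Lemma 6 on $I_m$ with $\Sigma=\{m\}$. Keep source arcs only up to period $m$ and sink arcs only from period $m$ on. At period $m$, allow flow only through $(m,x)$.

For every $t\in I_m$, require the sink flow up to period $t$ to be at most the source flow up to period $t-TU+1$. This has size $O(TU)$ with cumulative variables, and admissible runs satisfy it.

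Given a solution, split its paths at their common node $(m,x)$. Order the first parts by starting period and the second parts by final period, and pair their weights in that order. The added inequalities give $b\ge a+TU-1$ for each pair. The total vector is unchanged. **End of Claim 3.**

There are at most $T/TU$ cuts, and the theorem follows. □

## 5. A Lower Bound on the Size

The proof finds a face of $\overline H_T$ whose runs are indexed by points $\xi\in\mathbb Z^2$, and on which every function of $\xi$ with a small period is linear.

A *rectangle* of a nonnegative matrix is a submatrix whose entries are all positive. A function on $\mathbb Z^2$ is *$M$-periodic* if it depends only on the two coordinates modulo $M$. The following lemma is proved in Appendix B.

**Lemma 8.** *Let $\varepsilon>0$, let $n$ be sufficiently large, and put $R=\lfloor n^\varepsilon\rfloor$. There is a finite family $\mathcal F$ of nonnegative functions on $\mathbb Z^2$ such that:*

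1. *each $F\in\mathcal F$ is a sum of functions, each of which is $M$-periodic for some $M\le R$;*
2. *at least $n^{2-\varepsilon}$ rectangles are needed to cover the positive entries of the matrix $(F(\xi))$, where $F\in\mathcal F$ and $\xi\in\{0,\dots,n\}^2$.*

Let $m_1=(1,0),\dots,m_r=(0,1)$ be the primitive vectors of $\{0,\dots,R\}^2$, in counterclockwise order. Define

$$Y_i=\sum_{j\le i}m_j-\sum_{j>i}m_j\quad(0\le i\le r),$$

$$D_i=\det(Y_{i-1},Y_i)=2\sum_j|\det(m_j,m_i)|>0\quad(1\le i\le r).$$

Thus $Y_r=-Y_0$ and $Y_i-Y_{i-1}=2m_i$. With $m_0=-m_r$ and $D_0=D_r$, put

$$\kappa_i=\frac{4\det(m_i,m_{i+1})}{D_iD_{i+1}}>0\quad(0\le i<r).$$

The face will be cut out by a weighted version of the discrete Wirtinger inequality [9].

**Lemma 9.** *If $y_r=-y_0$, then*

$$\Phi(y)=\sum_{i=1}^r\frac{(y_i-y_{i-1})^2}{D_i}-\sum_{i=0}^{r-1}\kappa_iy_i^2\ \ge\ 0.$$

*Equality holds if and only if there is $\xi\in\mathbb R^2$ with $y_i=Y_i\cdot\xi$ for all $i$.*

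*Proof.* With $Y_{-1}=-Y_{r-1}$, we have for $0\le i<r$

$$\frac{Y_i-Y_{i-1}}{D_i}-\frac{Y_{i+1}-Y_i}{D_{i+1}}=\kappa_iY_i. \tag{10}$$

Indeed, the two sides have the same determinant with $Y_i$ and the same determinant with $m_i$.

By (10), the sequences $(Y_i\cdot\xi)_i$ lie in the kernel of the bilinear form of $\Phi$ on the subspace $y_r=-y_0$. Subtracting one of them, we may assume $y_0=y_r=0$.

The sequence

$$g_i=\det(Y_0,Y_i)=2\sum_{j\le i<j'}\det(m_j,m_{j'})$$

is also of this form. It vanishes for $i=0,r$ and is positive in between. Write $y_i=g_is_i$ for $0<i<r$, and substitute for $\kappa_i$ the value given by (10) applied to $g$. Collecting the terms with denominator $D_i$ gives

$$\Phi(y)=\sum_{i=2}^{r-1}\frac{g_{i-1}g_i}{D_i}(s_i-s_{i-1})^2.$$

This is nonnegative, and it vanishes exactly when $y$ is a multiple of $g$. □

**Theorem 10.** *For every $\varepsilon>0$ there are $\gamma>0$ and $L_0$ with the following property. For all integers $L\ge L_0$, $T\ge2L$ and $C\ge2L$, there is a unit with range $C$, $TU=L$, $TD=1$, $RU=RD=1$ and the same cost $f(p)=\min\{p,B\}$ in all periods, such that every formulation of $\overline H_T$ has at least $\gamma\,TL^{1-\varepsilon}$ inequalities.*

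*Proof.* We prove the bound with exponent $1-11\varepsilon$, which suffices.

Given $n$, let $R$ and $r\le(R+1)^2$ be as above and put $H=2rRn$. For $\xi\in\{0,\dots,n\}^2$, all of $|Y_i\cdot\xi|$ and $|m_i\cdot\xi|$ are at most $H$. Take the largest $n$ with $6H(r+1)\le L-1$. Since $H(r+1)=O(n^{1+5\varepsilon})$, we have $n=\Omega(L^{1/(1+5\varepsilon)})$.

Choose an even $\Delta\ge0$ and $e\in\{0,1\}$ with $6H(r+1)+\Delta-e=L-1$. Set

$$B=2H,\qquad SU=\underline P,\qquad SD=\underline P+e.$$

By the vertex argument of Proposition 3, $\overline H_T$ is generated by schedules with integer $p$, together with the directions that increase $c$. The same holds for each of its faces, so only such schedules are considered below. The inequalities

$$p_t-p_{t-1}\le u_{t-1}, \tag{11}$$

$$p_{t-1}-p_t\le u_t+e\,w_t \tag{12}$$

are valid.

Take $\lfloor T/(2L)\rfloor$ disjoint *slots* of $2L$ consecutive periods, and set $u_t=0$ outside them. Number the periods of a slot $0,\dots,2L-1$. Put $t_i=4H+1+6Hi$ for $0\le i\le r$, and $t^*=t_r+\Delta$. Pass to the face on which, in every slot:

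- $u_0=u_{2L-1}=0$, and $v_t=w_t=0$ for $t_0<t\le t^*$;
- (11) is tight for $1\le t\le t_0$;
- after each $t_{i-1}$, $1\le i\le r$, (12) is tight for $2H$ steps and then (11) is tight for $2H$ steps;
- between $t_r$ and $t^*$, (11) and (12) are tight alternately;
- (12) is tight for $t>t^*$.

The last $2H$ steps before each $t_i$, $1\le i\le r$, are left free. Denote their output increments by $z_{i1},\dots,z_{i,2H}$. Put $U=u_{t_0}$ and $y_i=p_{t_i}-3HU$. All of these are linear functions of the variables.

**Claim 1.** On this face, $y_0+y_r\ge0$ in every slot.

*Proof of Claim 1.* Tightness of (11) excludes a shut-down, and tightness of (12) excludes a start-up. So either the slot is entirely offline and $y=0$, or it has a single run $[a,b]\supseteq[t_0,t^*]$.

In the second case $t_0-a=3H+y_0$ and $b-t^*=3H+y_r-e$. Hence $b-a=L-1+y_0+y_r$, and the minimum up time gives the claim. **End of Claim 1.**

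Pass to the face on which $y_0+y_r=0$ in every slot. In each slot define the linear functions

$$E_i=2\sum_{j=1}^{2H}(2j-2H-1)z_{ij}+4H^2U\qquad(1\le i\le r),$$

$$A_i=\sum_{t=t_i}^{t_i+2H}(p_t+BU-2c_t)-H(H+1)U\qquad(0\le i<r),$$

$$\Lambda=\sum_{i=1}^rE_i/D_i-\sum_{i=0}^{r-1}\kappa_iA_i.$$

**Claim 2.** $\Lambda\ge0$. If $\Lambda=0$ and $U=1$, there is $\xi\in\mathbb Z^2$ such that, for each $i$, the first $H+m_i\cdot\xi$ increments $z_{ij}$ equal $1$ and the others equal $-1$. Every $\xi\in\{0,\dots,n\}^2$ occurs in this way.

*Proof of Claim 2.* If $U=0$, then $E_i=0$ and $A_i\le0$. Now let $U=1$.

The increments $z_{ij}\in[-1,1]$ have sum $y_i-y_{i-1}$, and their coefficients in $E_i$ increase strictly with $j$. For a given sum, the unique minimizer of $E_i$ places the upward steps first. The minimum equals the square of the sum when the sum is even, and it interpolates linearly between even values. Hence

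$$E_i\ge(y_i-y_{i-1})^2,$$

with equality exactly when the increments are a block of $1$'s followed by a block of $-1$'s.

Next, (7) gives $p_t+B-2c_t\le|p_t-B|$. On $[t_i,t_i+2H]$, the difference $p_t-B$ takes the values $y_i+j$ for $-H\le j\le H$. For integer $y_i$, the sum $\sum_j|y_i+j|$ equals $y_i^2+H(H+1)$ if $|y_i|\le H$. Otherwise it equals $(2H+1)|y_i|$, which is at most $y_i^2+H(H+1)$. Therefore

$$A_i\le y_i^2,$$

with equality if $|y_i|\le H$ and $c_t=f(p_t)$ for all $t$.

It follows that $\Lambda\ge\Phi(y)\ge0$. If $\Lambda=0$, Lemma 9 gives $y_i=Y_i\cdot\xi$, and the bound on each $E_i$ is tight. The increments then have the stated form, and $2m_i\cdot\xi=y_i-y_{i-1}$ is even. Taking $i=1$ and $i=r$ shows that $\xi$ is integer.

Conversely, let $\xi\in\{0,\dots,n\}^2$. Put $y_i=Y_i\cdot\xi$, use the stated increments, and take $c_t=f(p_t)$. The run starts at $a=H+1-y_0\in[1,2H+1]$ and lasts exactly $L$ periods, so it fits in the slot. Its outputs lie in $[0,6H]\subseteq[0,C]$, and it has $\Lambda=0$. **End of Claim 2.**

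Let $\mathcal P$ be the face on which, in addition, $\Lambda=0$ in every slot.

**Claim 3.** For each slot and each $F\in\mathcal F$, some linear function of $(u,p)$ equals $F(\xi)$ on the schedules of $\mathcal P$ that are online in that slot, and equals $0$ on the others.

*Proof of Claim 3.* Put $z_{i0}=U$ and $z_{i,2H+1}=-U$. By Claim 2, for $0\le j\le2H$, the quantity $(z_{ij}-z_{i,j+1})/2$ is the indicator that $U=1$ and $m_i\cdot\xi=j-H$. So every function of $m_i\cdot\xi$ is represented linearly.

An $M$-periodic function is a combination of the characters $\exp(2\pi\mathrm i\,\lambda\cdot\xi/M)$ with $\lambda\in\{0,\dots,M-1\}^2$. If $M\le R$, each such $\lambda$ is an integer multiple of some $m_i$. Taking real parts and using property 1 of Lemma 8 proves the claim. **End of Claim 3.**

Form a matrix whose rows are the linear functions of Claim 3. Its columns are the schedules of Claim 2 that are online in just one slot, with $\xi\in\{0,\dots,n\}^2$. This matrix is block diagonal, and each block is the matrix of Lemma 8. A rectangle cannot meet two blocks. Covering the positive entries therefore takes at least $\lfloor T/(2L)\rfloor n^{2-\varepsilon}$ rectangles.

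We finish with the argument of Yannakakis [19]. A formulation of $\overline H_T$ with $N$ inequalities becomes one of $\mathcal P$ after adding equations. Each row function is nonnegative on $\mathcal P$ and vanishes at $0\in\mathcal P$. By linear programming duality, it equals a nonnegative combination of the $N$ slacks on all solutions. Choosing one lift for each column expresses the matrix as a sum of $N$ nonnegative matrices of rank at most one. Their supports are rectangles, so

$$N\ge\lfloor T/(2L)\rfloor\,n^{2-\varepsilon}=\Omega(TL^{1-11\varepsilon}).\qquad\square$$

**Corollary 11.** *Fix $k\ge2$. Among the units with $RU=RD$ and $k$ cost segments, the cost not being required to be convex, the worst-case size of a smallest formulation of $\overline H_T$ is $T^{2+o(1)}$.*

*Proof.* Apply Theorem 7 with $K\le T$, and Theorem 10 with $L=\lfloor T/2\rfloor$. □

## 6. Conclusion

This paper extended the convex hull result of [6] to ramping and to piecewise linear costs that need not be convex. For a fixed rational ramp ratio and a fixed number of segments, the size per period is $O(\min\{TU,K\}K^\varepsilon)$. With equal ramp limits and a concave two-segment cost, the factor $TU$ is almost necessary when $TU\le\min\{K,T/2\}$.

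Unlike the description in [6], the formulation uses auxiliary variables. Its constants are large, and no computational advantage is claimed. The lower bound does not apply to convex costs or to the hull without cost variables.

## Appendix A. Proof of Lemma 4

The notation of each appendix is local to it.

### A.1. Construction

Call a nonnegative triple $x=(\mu,\nu,\rho)$ *balanced* if its three parts have the same total mass and

$$\sum\beta\nu_\beta-\sum\alpha\mu_\alpha=\sum\delta\rho_\delta.$$

For a function $F(\alpha,\beta)=F_1(\alpha)+F_2(\beta)+F_3(\beta-\alpha)$ on the square, put

$$\langle F,x\rangle=\sum F_1(\alpha)\mu_\alpha+\sum F_2(\beta)\nu_\beta+\sum F_3(\delta)\rho_\delta.$$

For balanced $x$, this value does not depend on the representation of $F$. Indeed, if $F\equiv0$, comparing $(\alpha,\beta)$ with $(\alpha+1,\beta+1)$ shows that $F_1$ and $F_2$ are affine with opposite slopes. Then $F_3$ is affine too, and the balance equations give $\langle F,x\rangle=0$.

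Fix an integer $b\ge1$ with $1400b^2<2^{\varepsilon b}$. Put $m=2^b$ and choose a prime $Q\in[5b,10b]$. For $0\le i<m$, let $\mathcal H_i\subseteq\mathbb F_Q^2$ be the graph of the polynomial whose coefficients are the $b$ binary digits of $i$. Each $\mathcal H_i$ has $Q$ points, and two distinct ones share fewer than $b\le Q/5$ points.

It suffices to treat $n$ a power of $m$, since superfluous coordinates can be set to zero. Let $G_1$ consist of the balanced triples.

For $n=mh$, divide the square into blocks $(i,j)$, given by $ih\le\alpha<(i+1)h$ and $jh\le\beta<(j+1)h$. A *group* consists of the blocks with the same value of $i+j$ and the same residue of $i$ modulo 7. There are at most $14m$ groups.

Introduce a balanced triple $x^{ij}$ for each block, in local coordinates. A triple $x$ belongs to $G_n$ if it is the sum of the translates of such triples to their blocks, subject to

$$\sum_{(i,j)\in\mathcal G:\ \omega\in\mathcal H_i}x^{ij}\in G_h\qquad\text{for every group }\mathcal G\text{ and every }\omega\in\mathbb F_Q^2. \tag{A.1}$$

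Every member of $G_n$ is balanced. The size satisfies $s(mh)\le1400b^2m\,s(h)+O(h)$, so $s(n)=O(n^{1+\varepsilon})$. Property 1 follows by induction, taking for $x^{ij}$ the marginals of $\pi$ on its block.

### A.2. Valid Inequalities

Let $\tau=\pm1$, $d\in\mathbb Z$, and let $S\subseteq\mathbb Z$ be finite. Put $\varphi_S(y)=|S\cap(-\infty,y]|$ and $r=\beta-d-\alpha$, and define

$$F_{\tau,d,S}(\alpha,\beta)=\min\{(\tau r)^+,4|S|\}-\tau\bigl(\varphi_S(\beta-d)-\varphi_S(\alpha)\bigr).$$

Let $J$ be the set of the $|r|$ integers in $(\min\{\alpha,\beta-d\},\max\{\alpha,\beta-d\}]$. Then $F=F_{\tau,d,S}$ equals $|S\cap J|$ if $\tau r\le0$. Otherwise it equals $\min\{|J|,4|S|\}-|S\cap J|$. In particular $F\ge0$.

We prove by induction that

$$\langle F_{\tau,d,S},x\rangle\ge0\qquad\text{for all }x\in G_n\text{ and all }\tau,d,S. \tag{A.2}$$

The case $n=1$ follows from $F\ge0$. Let $n=mh$.

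Call a function on a block *simple* if it is a sum of nonnegative functions of $\alpha$, of $\beta$ and of $\beta-\alpha$. A simple function pairs nonnegatively with $x^{ij}$. On block $(i,j)$ we have $|r-D|<h$, where $D=(j-i)h-d$. The block is *near* if $|D|<3h$, and *far* otherwise.

**Claim 1.** On a far block, let $J_0$ be the intersection of all the sets $J$. Then $F-\min\{|J_0\cap S|,|J_0\setminus S|\}$ is simple.

*Proof of Claim 1.* On the block, $r$ has constant sign and $\max|r|<2\min|r|$. The set $J$ is the disjoint union of $J_0$, an interval depending only on $\alpha$, and an interval depending only on $\beta$.

This settles the case $\tau r<0$, where $F=|J\cap S|$. It also settles the case where $0<\tau r\le4|S|$ throughout the block, since then $F=|J\setminus S|$.

In the remaining case $\tau r>2|S|$ throughout the block, and

$$F=|S|+\bigl(\min\{|r|,4|S|\}-2|S|\bigr)+|S\setminus J|.$$

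The second term is a nonnegative function of $r$. The third counts the elements of $S$ on the two sides of $J$, so it is simple. Finally, $|S|\ge|J_0\cap S|$. **End of Claim 1.**

On a near block $(i,j)$, every $J$ lies in $W=\mathbb Z\cap((i-3)h,(i+4)h]$. Let $s=\min\{|W\cap S|,|W\setminus S|\}$.

**Claim 2.** On a near block there is $F'=F_{\tau',d,S'}$ such that both $F-F'$ and $5s-F'$ are simple.

*Proof of Claim 2.* If $|W\cap S|\le|W\setminus S|$, take $\tau'=\tau$ and $S'=W\cap S$. Only the truncation changes, so $F-F'$ is a nonnegative function of $r$.

Otherwise take $\tau'=-\tau$ and $S'=W\setminus S$. Now $|r|\le|W|<2|S|$, so the truncation in $F$ is inactive. Hence

$$F=(\tau'r)^+-\tau'\bigl(\varphi_{S'}(\beta-d)-\varphi_{S'}(\alpha)\bigr),$$

and $F-F'$ is again a nonnegative function of $r$.

In both cases $|S'|=s$. The three summands of $F'$ are bounded above by $4s$, $s$ and $0$, in some order. So $5s-F'$ is simple. **End of Claim 2.**

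We have $\langle F,x\rangle=\sum_{i,j}\langle F,x^{ij}\rangle$, with $F$ restricted to each block. By Claim 1, a group without a near block contributes a nonnegative amount.

Suppose a group $\mathcal G$ has a near block $(i_0,j_0)$, and let $W$, $s$ and $F'$ belong to that block. The other blocks of $\mathcal G$ are $(i_0-l,j_0+l)$ with $|l|\ge7$, and they are far.

- For $l\ge7$ they have $\alpha<(i_0-3)h$ and $\beta-d>(i_0+4)h$.
- For $l\le-7$ they have $\alpha>(i_0+4)h$ and $\beta-d<(i_0-3)h$.

So $J_0\supseteq W$ on each of them, and $F-s$ is simple there by Claim 1.

In the local coordinates of its block, $F'$ is again a function of the family in (A.2). Use this local function on every block of $\mathcal G$. Apply the induction hypothesis to (A.1) and average over $\omega\in\mathcal H_{i_0}$. This gives

$$\sum_{(i,j)\in\mathcal G}\eta_i\langle F',x^{ij}\rangle\ge0,\qquad \eta_i=|\mathcal H_i\cap\mathcal H_{i_0}|/Q.$$

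On the near block $\eta_i=1$, and $F-F'$ is simple. On the other blocks $\eta_i\le1/5$, so

$$F-\eta_iF'=(F-s)+(1-5\eta_i)s+\eta_i(5s-F')$$

is simple as well. The group therefore contributes a nonnegative amount, which proves (A.2).

### A.3. The Coupling

Given $(\mu,\nu,\rho)\in G_n$, let $\pi$ pair $\mu$ and $\nu$ in increasing order. For integers $l$ and $d$, the events $\{\alpha\ge l\}$ and $\{\beta-d\ge l\}$ are then nested on the support of $\pi$. Hence

$$\sum\pi_{\alpha\beta}(\beta-\alpha-d)^+=\sum_{l\in\mathbb Z}\Bigl(\sum_{\beta\ge l+d}\nu_\beta-\sum_{\alpha\ge l}\mu_\alpha\Bigr)^+.$$

Let $S$ be the finite set of indices $l$ with a positive term. The right side equals

$$\sum\nu_\beta\varphi_S(\beta-d)-\sum\mu_\alpha\varphi_S(\alpha).$$

By (A.2) with $\tau=1$, this is at most $\sum\rho_\delta(\delta-d)^+$.

On a finite integer interval, every convex function is an affine function plus a nonnegative combination of the functions $(\delta-d)^+$. For affine functions, (8) holds with equality because the triple is balanced. This proves (8). □

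## Appendix B. Proof of Lemma 8

### B.1. The Functions

Take the first $h$ primes, with $h$ maximal such that their product is at most $n$. By Chebyshev's estimates, these primes and the next one are $O(\log n)$. Their product is therefore $n^{1-o(1)}$. Also $h=o(\log n)$, because $h!\le n$.

For each such prime $P$, choose $\lfloor2\log_2P\rfloor$ binary functions on $\mathbb Z_P^2$ that take all joint values. Together they define a map

$$x:\mathbb Z^2\to\{0,1\}^d,\qquad d=(2-o(1))\log_2n.$$

By the Chinese remainder theorem, $x$ maps $\{0,\dots,n\}^2$ onto $\{0,1\}^d$.

Choose a prime $Q\in[\sqrt d,2\sqrt d]$. Let $\mathcal F$ consist of the nonnegative functions

$$F_y(\xi)=\prod_{j=0}^{\lfloor d/Q\rfloor}\bigl(x(\xi)\cdot y-jQ\bigr)^2,\qquad y\in\{0,1\}^d.$$

Each monomial of $F_y$ involves at most $2\sqrt d+2$ coordinates of $x$. It is therefore $M$-periodic for some $M\le(O(\log n))^{2\sqrt d+2}=n^{o(1)}$. For large $n$ this is at most $R$, which gives property 1.

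### B.2. The Rectangles

We have $F_y(\xi)>0$ exactly when $x(\xi)\cdot y\not\equiv0\pmod Q$. Keep one column for each value of $x$. At least $4^{d-1}$ entries are positive, as is seen by varying $(x_1,y_1)$.

It remains to bound the size of a rectangle $X\times Y$. The bound is of the kind proved by Sgall [16], and a proof is included for completeness.

Let $s=Q-1$, and write $x_I=\prod_{i\in I}x_i$. On $X\times Y$, over $\mathbb F_Q$,

$$0=\prod_{j=1}^{s}(x\cdot y-j)=\sum_{|I|\le s}\gamma_{|I|}\,x_Iy_I,\qquad \gamma_s=s!\ne0. \tag{B.1}$$

Order the subsets of $\{1,\dots,d\}$ by cardinality. Break ties by increasing $\sum_{i\in I}2^i$ for $X$, and by decreasing $\sum_{i\in I}2^i$ for $Y$. Let $\mathcal X$ consist of the sets $I$ for which $x_I$, as a function on $X$, is not a linear combination of earlier monomials. Define $\mathcal Y$ likewise.

The monomials span all functions, so $|\mathcal X|=|X|$ and $|\mathcal Y|=|Y|$. Both families are closed under taking subsets. Indeed, if $x_I$ is a combination of earlier monomials and $i\notin I$, then multiplication by $x_i$ shows the same for $x_{I\cup\{i\}}$.

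Suppose a set $I$ with $|I|=s$ belongs to both families. On the functions on $X$, choose a linear functional that equals 1 on $x_I$ and vanishes on all earlier monomials. Do the same for $Y$. Every other set of size at most $s$ precedes $I$ in one of the two orders. Applying both functionals to (B.1) gives $\gamma_s=0$, a contradiction.

Hence $|I\cap J|<s$ for all $I\in\mathcal X$ and $J\in\mathcal Y$. Daykin's inequality [3] states that, for any two families of subsets of a finite set, $|\mathcal X||\mathcal Y|$ is at most the number of distinct unions $I\cup J$ times the number of distinct intersections $I\cap J$. Therefore

$$|X||Y|\le2^d\sum_{i<s}\binom di=2^{d+o(d)}.$$

At least $4^{d-1}/2^{d+o(d)}=n^{2-o(1)}$ rectangles are needed, which gives property 2. □
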